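# The Exact Threshold for Open-Loop Equilibrium Portfolios under Smooth Ambiguity with Exponential Utility and a Gaussian Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor with exponential utility and a power ambiguity function of exponent $\alpha$ learns a Gaussian drift from prices. We prove that an open-loop equilibrium strategy exists if and only if $\alpha$ exceeds the explicit number $\alpha^*<0$ that appears in the work of Guan, Liang and Xia. For $\alpha^*<\alpha<0$, the equilibrium terminal wealth is unique up to a constant. Both results allow all path-dependent strategies with finite values, without any growth condition, and they cover feedback strategies that do not depend on wealth. For $\alpha>1$, the equilibrium is unique among strategies of linear growth.

## 1 Introduction

Expected returns are hard to estimate, and the portfolio problem of Merton (1971) has long been studied with an unknown drift; see Karatzas and Zhao (2001) and Bismuth et al. (2019). The smooth ambiguity model of Klibanoff et al. (2005) lets the investor treat this uncertainty differently from price risk. At time $t$ she evaluates terminal wealth by
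$$\mathbf E^{\mathbb P}\big[\phi\big(\mathbf E^{\mathbb P}[U(X_T)\mid\mathcal F_t,Z]\big)\,\big|\,\mathcal F_t\big],\tag{1.1}$$
where $Z$ is the unknown parameter and $\mathcal F_t$ is the price history. For nonlinear $\phi$ the criterion is time-inconsistent, so one looks for equilibrium strategies, as in Björk et al. (2017) and Hu et al. (2012).

Guan, Liang and Xia (2025), hereafter GLX, take exponential $U$, $\phi(u)=-(-u)^\alpha/\alpha$ and a Gaussian prior. A quadratic ansatz leads them to an ODE system, which they solve for $\alpha>\alpha^*$. They prove that the resulting linear strategy $\pi^*$ is an equilibrium when
$$\alpha>\max\{\alpha^*,\,1-\tau_0/(2T)\},\tag{1.2}$$
where $\tau_0$ is the ratio of the return variance to the prior variance. For power utility, Guan, Guo and Xia (2027) obtain an exact existence condition and uniqueness within the class of strategies affine in the posterior mean.

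The breakdown of an ansatz does not show that there is no equilibrium, because a nonlinear or path-dependent strategy might continue where the linear one stops. This paper rules that out in the model of GLX. Our contributions are the following.

- For $\alpha\le\alpha^*$ there is no open-loop equilibrium. We require only that utilities be finite. Hence every $\alpha<0$ has an explicit critical horizon at which equilibria cease to exist.
- For every $\alpha>\alpha^*$, $\pi^*$ is an equilibrium. This strictly improves (1.2), whose second term is always the larger one. A deviation of duration $h$ gains at most $O(h^2)$, uniformly over deviations whose gains have nonpositive risk-neutral mean.
- For $\alpha^*<\alpha<0$, every open-loop equilibrium has the terminal wealth of $\pi^*$, up to a constant. For ambiguity-averse investors ($\alpha>1$), $\pi^*$ is the only one of linear growth.

The nonexistence and uniqueness results also apply to feedback equilibria in the sense of GLX that have finite values and do not depend on wealth. We do not settle closed-loop equilibria that depend on wealth, or uniqueness for $0\le\alpha\le1$.

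The difficulty is that an equilibrium solves a continuum of coupled quadratic backward equations, one for each drift, with no a priori bounds. For $\alpha<0$, we show that the weights which the investor puts on the drifts are locally strongly log-concave, whatever her strategy, and that this forces the missing bounds. We then compare an arbitrary equilibrium with the linear one through a divergence between their weights.

Time-consistent investment under smooth ambiguity is also studied by Balter et al. (2021), and the pre-commitment problem by Guan, Liang and Song (2022) and Bäuerle and Mahayni (2024). We borrow several tools. Hu et al. (2017) prove uniqueness of linear-quadratic equilibria from a first-order condition obtained by Lebesgue differentiation. Lyapunov functions for finite quadratic systems appear in Xing and Žitković (2018). Our final cut-off argument follows Yudovich (1963), and our verification uses an inequality of Borell (1982).

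Section 2 sets up the model and Section 3 recalls the linear strategy. Section 4 states the main theorems, and Section 5 compares the thresholds. The appendices contain the proofs.

## 2 Problem Formulation

### 2.1 Financial Market

The interest rate is $r$, and under $\mathbb P$ the stock satisfies $dS_t/S_t=(r+\sigma Z)\,dt+\sigma\,dW_t$. The drift $r+\sigma Z$ is independent of $W$ and is normal with variance $\sigma_0^2>0$. Put
$$\tau_0=\sigma^2/\sigma_0^2,\qquad \tau_t=\tau_0+t,\qquad Y_t=\tau_0\mathbf E^{\mathbb P}[Z]+Zt+W_t .$$
The processes $S$ and $Y$ generate the same augmented filtration $\{\mathcal F_t\}$. Let $\mathbb Q$ be the measure under which $Y$ is a Brownian motion started at $Y_0$. **The symbols $\mathbf E$ and $\mathbf E_t$ denote $\mathbb Q$-expectation and $\mathbb Q$-expectation given $\mathcal F_t$.** Define
$$L^z_t=\exp(zY_t-\tau_tz^2/2),\qquad F_t=\int L^z_t\,dz .$$
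Given $Z=z$, the law of $Y$ has $\mathbb Q$-density $L_T^z/L_0^z$. The posterior density of $Z$ at time $t$ is $L_t^z/F_t$.

### 2.2 Trading Strategies

Let $k$ be the absolute risk aversion. We multiply wealth by $ke^{r(T-t)}$ and the amount held in the stock by $k\sigma e^{r(T-t)}$. In these units, a strategy is a progressively measurable process $\pi$ with $\int_0^T\pi_t^2dt<\infty$ a.s., and
$$X_t=x_0+\int_0^t\pi_s\,dY_s,\qquad U(x)=-e^{-x}.$$
The expected utility given $Z=z$ and $\mathcal F_t$ equals $-M^z_t/L^z_t$, where
$$M^z_t=\mathbf E_t[e^{-X_T}L_T^z].$$

### 2.3 Preferences and Equilibrium Strategies

Let $\phi(u)=-(-u)^\alpha/\alpha$, with $\phi(u)=-\log(-u)$ for $\alpha=0$. Denote (1.1) by $J_t(\pi)$, and let $\mathrm{CE}_t(\pi)=(\phi\circ U)^{-1}(J_t(\pi))$ be its certainty equivalent. For $\alpha\ne0$,
$$J_t(\pi)=-\frac1{\alpha F_t}\int H^z_t\,dz,\qquad H^z_t=(L_t^z)^{1-\alpha}(M_t^z)^\alpha .\tag{2.1}$$

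**Definition 2.1.** A strategy $\pi$ is *admissible* if $M_0^z<\infty$ for all $z$ and $J_t(\pi)$ is a.s. finite for each $t$. An admissible $\pi$ is an *equilibrium* if, for every $t<T$, every bounded progressively measurable $\nu$ and every sequence $h_n\downarrow0$,
$$\limsup_{n\to\infty}\frac{J_t(\pi+\nu\mathbf 1_{[t,t+h_n)})-J_t(\pi)}{h_n}\le0\quad\text{a.s.}\tag{2.2}$$

**Remark 2.2.** This is the open-loop notion. Our uniqueness and nonexistence proofs use (2.2) only for $\nu=\kappa/(1+Y^2)$, $\kappa\in\mathbb R$. These deviations are of feedback form and change the position and the gain by bounded amounts, so they preserve admissibility in the sense of GLX. Moreover, a rule that ignores wealth prescribes the same later holdings whether or not a deviation has occurred. The proofs therefore apply to every wealth-independent equilibrium of GLX with finite values.

## 3 The Linear Strategy

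We recall the construction of GLX in our variables. Consider
$$c'=\frac{c^2b}{P},\quad q'=c^2,\quad c(T)=1,\quad q(T)=\tau_T,\tag{3.1}$$
where $b=1-\alpha+\alpha c$ and $P=(1-\alpha)\tau_t+\alpha q$. In their notation with $\sigma=1$, we have $c=1+m_2/\tau_t$ and $q=\tau_t-m_3$.

Let $\mathbb T$ be the set of $t\in[0,T]$ such that the solution exists on $[t,T]$ with $c,P>0$. For $\alpha\ge0$, $\mathbb T=[0,T]$ by GLX, Proposition 5.4. For $\alpha<0$, put $x=1/c-1$. Then $x'=-b/P$ and $P'=1-\alpha+\alpha c^2$, which integrate to
$$T-t=\tau_T\int_0^xe^{-u}(1+(1-\alpha)u)^{\frac\alpha{1-\alpha}}du,\qquad P=\frac{\tau_Te^{-x}}{1+x}(1+(1-\alpha)x)^{\frac1{1-\alpha}}.$$
Define
$$I_\alpha=\int_0^\infty e^{-u}(1+(1-\alpha)u)^{\frac\alpha{1-\alpha}}du,\qquad t^*=T-\tau_TI_\alpha .$$
Then $\mathbb T=(t^*,T]\cap[0,T]$, and
$$c\to0,\qquad P\to0,\qquad b\to1-\alpha\qquad\text{as }t\downarrow t^*.\tag{3.2}$$
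On $(-\infty,0)$, $I_\alpha$ increases strictly and continuously from $0$ to $1$. The number $\alpha^*$ is defined by $\tau_TI_{\alpha^*}=T$. Thus $\mathbb T=[0,T]$ exactly when $\alpha>\alpha^*$.

For $t\in\mathbb T$, set $n(t)=\int_t^T(cb/P)^2ds$ and
$$\pi^*_t=\Big(\frac{cb}P+n\Big)Y_t,\qquad \psi(t,y,z)=czy-\frac{qz^2}2+\frac{ny^2}2+\frac12\int_t^Tn\,ds .$$
Let $X^*$ be the wealth of $\pi^*$. If $\alpha\le\alpha^*$, we start it at any time in $\mathbb T$ earlier than those under consideration. By Itô's formula, $\tilde M^z_t=\exp(-X^*_t+\psi(t,Y_t,z))$ satisfies
$$d\tilde M^z_t=\tilde M^z_t\,c\,(z-\tilde z_t)\,dY_t,\qquad \tilde z_t=bY_t/P,\qquad \tilde M^z_T=e^{-X_T^*}L_T^z.\tag{3.3}$$
The volatility is affine in $Y$, so Beneš's criterion gives $\mathbf E_t\tilde M^z_T=\tilde M^z_t$. As a function of $z$, $(L_t^z)^{1-\alpha}(\tilde M_t^z)^\alpha$ is proportional to the density $\tilde w_t$ of $N(\tilde z_t,1/P(t))$. In particular, $\pi^*$ is admissible for $\alpha>\alpha^*$.

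## 4 Existence, Nonexistence and Uniqueness

**Theorem 4.1 (Exact Threshold).** *An equilibrium in the sense of Definition 2.1 exists if and only if $\alpha>\alpha^*$. Equivalently, one exists for all $T$ when $\alpha\ge0$, and when $\alpha<0$ one exists if and only if*
$$T<\frac{\tau_0I_\alpha}{1-I_\alpha}.$$

*Proof.* See Appendix E. ∎

The existence half follows from a stronger estimate.

**Theorem 4.2 (Verification).** *Let $\alpha>\alpha^*$. There are $C,h_0>0$ with the following property. Suppose that $h\le h_0\wedge(T-t)$, that $\pi=\pi^*$ outside $[t,t+h)$, and that $\int_t^{t+h}\pi\,dY$ is $\mathbb Q$-integrable given $\mathcal F_t$, with nonpositive conditional mean. Then*
$$\mathrm{CE}_t(\pi)-\mathrm{CE}_t(\pi^*)\le Ch^2(1+Y_t^2).$$
*In particular, $\pi^*$ is an equilibrium.*

*Proof.* See Appendix A. ∎

The estimate holds from every initial state. Every deviation admitted by GLX (Definition 5.1), wealth-dependent or not, has $\mathbb Q$-martingale gains for small $h$: take the drift equal to $r$ in their moment condition. So $\pi^*$ is also an equilibrium in their sense for all $\alpha>\alpha^*$.

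**Theorem 4.3 (Uniqueness).**

**(a)** *Let $\alpha^*<\alpha<0$. An admissible strategy is an equilibrium if and only if $X_T-X_T^*$ is a.s. constant. In particular, $\pi^*$ is the only equilibrium whose wealth is a $\mathbb Q$-martingale.*

**(b)** *Let $\alpha>1$. Then $\pi^*$ is the only equilibrium satisfying $|\pi_t|\le K(1+|Y_t|)$ for some constant $K$.*

*Proof.* See Appendix E. ∎

Strategies are identified up to null sets. The constant in (a) cannot be dropped. Definition 2.1 permits doubling strategies, and these can produce any constant (Dudley, 1977).

## 5 Comparison of the Thresholds

**Proposition 5.1.** *We have $\alpha^*<-\tau_0/T<1-\tau_0/(2T)$. For $\alpha<0$, the pre-commitment value $\sup\{J_0(\pi):\mathbf E X_T\le x_0\}$ is finite if $\alpha>-\tau_0/T$ and infinite if $\alpha<-\tau_0/T$.*

*Proof.* See Appendix A. ∎

Hence, for $\alpha^*<\alpha<-\tau_0/T$, there is an essentially unique equilibrium although the pre-commitment problem is ill-posed.

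For the calibration of GLX ($\sigma=0.192$, $\sigma_0=0.121$, $T=2$), numerical evaluation gives the following values.

| Property | Range |
|---|---|
| Condition (1.2) holds | $\alpha>0.37$ |
| The pre-commitment value is finite | $\alpha>-1.26$ |
| An open-loop equilibrium exists | $\alpha>-2.7$ |

The value $\alpha=-0.3$ in their numerical section lies outside (1.2) and is covered by Theorems 4.2 and 4.3. For that value, the critical horizon is about 15 years.

## Appendix A. Proofs of Theorem 4.2 and Proposition 5.1

Write $\|f\|_p$ for the $p$-th power mean of a positive random variable, with the geometric mean at $p=0$. Borell (1982) proved the following inequality. If $(A,B)$ is Gaussian with correlation $\rho$, $f>0$, $\alpha<p<1$ and $1-p\ge\rho^2(1-\alpha)$, then the conditional expectation of $f(B)$ given $A$ has $\alpha$-th power mean at least $\|f(B)\|_p$.

**Lemma A.1.** *Let $\hat{\mathbb P}$ be a joint law of $Z$ and a path of $Y$ with endpoint $B$. Suppose that $(Z,B)$ is nondegenerate Gaussian with correlation $\rho$, and that $Z$ and the path are independent given $B$. Let $N$ be the $\mathbb Q$-density of the path, and assume $\mathcal H=-\mathbf E\log N<\infty$. Put $p=\min\{1,1-(1-\alpha)\rho^2\}$ and assume $p>0$. Then every path functional $D$ with $\mathbf ED\le0$ satisfies*
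$$-\log\big\|\hat{\mathbf E}[e^{-D}\mid Z]\big\|_\alpha\le\mathcal H/p .$$

*Proof.* Apply Borell's inequality to $f(B)=\hat{\mathbf E}[e^{-D}\mid B]$, truncated if necessary, and then apply Jensen's inequality. This gives $\|\hat{\mathbf E}[e^{-D}\mid Z]\|_\alpha\ge\|e^{-D}\|_p$. For $\alpha\ge1$, Jensen's inequality alone gives the same bound. Finally, $\hat{\mathbf E}e^{-pD}=\mathbf E[Ne^{-pD}]\ge e^{-\mathcal H}$. ∎

**Proof of Theorem 4.2.** Condition on $\mathcal F_t$ and put $D=\int_t^{t+h}(\pi-\pi^*)dY$, so that $\mathbf E_tD\le0$. Under $\hat{\mathbb P}$, let $Z$ have density $\tilde w_t$. Given $Z=z$, let the path on $[t,t+h]$ have density $\tilde M^z_{t+h}/\tilde M^z_t$. Then
$$\mathrm{CE}_t(\pi)-\mathrm{CE}_t(\pi^*)=-\log\big\|\hat{\mathbf E}[e^{-D}\mid Z]\big\|_\alpha .$$
By (3.3), $\hat{\mathbb P}$ is Gaussian. Given the path up to time $s$, $Z$ is normal with precision $P(t)+q(s)-q(t)$ and mean
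$$\hat z_s=\frac{b(t)Y_t+c(s)Y_s-c(t)Y_t}{P(t)+q(s)-q(t)} .$$
Hence Lemma A.1 applies with $\rho^2=O(h)$, and $p\ge1/2$ for small $h$.

In its own filtration, $Y$ has $\hat{\mathbb P}$-drift $c(s)(\hat z_s-\tilde z_s)$. Since $|\hat z_s-\tilde z_s|\le C(|Y_s-Y_t|+(s-t)|Y_t|)$, we get
$$\mathcal H=\tfrac12\mathbf E_t\int_t^{t+h}c^2(\hat z_s-\tilde z_s)^2ds\le Ch^2(1+Y_t^2).$$
This proves the estimate. Condition (2.2) follows because $J_t$ is a smooth increasing function of $\mathrm{CE}_t$. ∎

**Proof of Proposition 5.1.** For $\alpha<0$ we have $P'<1-\alpha$. So (3.2) gives $\tau_T<(1-\alpha)(T-t^*)$. At $\alpha=\alpha^*$, where $t^*=0$, this says $\alpha^*<-\tau_0/T$.

Next apply Lemma A.1 with $\hat{\mathbb P}=\mathbb P$ and $D=X_T-x_0$. Here $\rho^2=T/\tau_T$ and $p=(\tau_0+\alpha T)/\tau_T$, which gives finiteness for $\alpha>-\tau_0/T$.

For the constant strategy $\pi\equiv\kappa$, $\log J_0(\pi)$ is quadratic in $\kappa$, with leading coefficient $\frac{\alpha T}2(1+\alpha T/\tau_0)$. This coefficient is positive for $\alpha<-\tau_0/T$. ∎

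## Appendix B. The First-Order Condition

From now on, $\alpha<0$ or $\alpha>1$, and $\pi$ is an equilibrium. The letter $C$ denotes deterministic constants, and
$$\varrho=\varrho_t(z)=1+z^2+Y_t^2 .$$

Each $M^z$ is a positive continuous martingale, and $\log M^z_t+\tau_Tz^2/2$ is convex in $z$. Extending from rational $z$ gives a version that is continuous in $(z,t)$. Write $dM^z=M^zv^z\,dY$ with $v$ jointly measurable (Stricker and Yor, 1978). Then
$$dH^z/H^z=\big((1-\alpha)z+\alpha v^z\big)dY+\tfrac12\alpha(\alpha-1)(z-v^z)^2dt.\tag{B.1}$$

Call a jointly measurable family $(G^z)$ of positive processes *dominated* on $[t_0,t_1]$ if $G^z_t\le\exp(\Theta_t-\lambda z^2)$ there, for a constant $\lambda>0$ and a continuous adapted process $\Theta$. Let $T_j$ be the first time in $[t_0,t_1]$ at which $\Theta+|Y|\ge j$, or $t_1$ if there is none. Almost surely, $T_j=t_1$ for large $j$.

**Lemma B.1.** *Let $(G^z)$ be dominated on $[t_0,t_1]$, with $dG^z=G^z(f^zdY+g^zdt)$ and $g^z\ge(f^z)^2/C-C\varrho$. Then $\iint G^z((f^z)^2+|g^z|)\,dz\,dt<\infty$ a.s., and the differential of $\int G^zdz$ is obtained by integrating that of $G^z$.*

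*Proof.* On $\{T_j>t_0\}$, we have $G^z\le e^{j-\lambda z^2}$ up to $T_j$. Localize the stochastic integral and take expectations. Monotone convergence gives
$$\mathbf E\int_{t_0}^{T_j}G^z(g^z+C\varrho)\,dt\le C_j(1+z^2)e^{-\lambda z^2}.$$
This proves the first assertion. It also gives
$$\Big(\mathbf E\int_{t_0}^{T_j}(G^zf^z)^2dt\Big)^{1/2}\le C_j(1+|z|)e^{-\lambda z^2}.$$
Hence $\int(\int(G^zf^z)^2dt)^{1/2}dz<\infty$ a.s. Under this condition the $dz$ and $dY$ integrals commute (Veraar, 2012). ∎

By (B.1), the lemma applies to $(H^z)$ whenever this family is dominated.

**Lemma B.2.** *If $(H^z)$ is dominated on $[t_0,t_1]$, then $\int H^z_tv^z_t\,dz=0$ for $dt\otimes d\mathbb Q$-almost all $(t,\omega)$ in $[t_0,t_1]\times\Omega$.*

*Proof.* Let $\nu=\kappa/(1+Y^2)$ and $D_{t,s}=\int_t^s\nu\,dY$. Itô's formula for $\arctan Y$ shows that $D$ is uniformly bounded. The deviation $\nu\mathbf 1_{[t,t+h)}$ multiplies $M^z_t$ by
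$$R=R^z_{t,h}=\mathbf E_t[M^z_{t+h}e^{-D_{t,t+h}}]/M_t^z,$$
which lies in a fixed compact subset of $(0,\infty)$. We consider only $t\le t_1-h$. Put $B^z=\nu^2/2-\nu v^z$. We claim that, as $h\downarrow0$,
$$\int H^z_t\Big|\frac{R^\alpha-1}{\alpha h}-B^z_t\Big|\,dz\to0\quad\text{in }dt\otimes d\mathbb Q\text{-measure}.\tag{B.2}$$

Given the claim, choose $h_n$ along which the convergence holds almost everywhere. Then (2.1) and (2.2) give $\int H^zB^zdz\ge0$ almost everywhere. Letting $\kappa\to0$ through positive and negative rationals proves the lemma.

**Step 1: bounded $z$.** Fix $z_0>0$. Let $T'_j$ be the first time in $[t_0,t_1]$ at which $M^{z_0}+M^{-z_0}\ge j$, or $t_1$ if there is none. For $|z|\le z_0$ we have $M^z\le C(M^{z_0}+M^{-z_0})$. Hence $M^z_tB^z_t\mathbf 1_{\{t<T'_j\}}$ is square integrable in $(z,t,\omega)$ over $|z|\le z_0$. On $\{t<T_j'\}$, Itô's formula gives
$$M_t^z(R-1)=\mathbf E_t\int_t^{(t+h)\wedge T_j'}M^z_se^{-D_{t,s}}B^z_s\,ds+O\big(\mathbf E_t[M_T^z;\,T'_j<t+h]\big).$$
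Divide by $h$. The first term converges to $M_t^zB_t^z$ in $L^1(dz\,dt\,d\mathbb Q)$ on $\{t<T_j'\}$, by continuity of translations. The $L^1$ norm of the second term is at most
$$C\int_{-z_0}^{z_0}\mathbf E[M_T^z;\,T_j'<t_1]\,dz,$$
which tends to $0$ as $j\to\infty$.

For each $\omega$, the ratio $H^z_t/M^z_t$ is bounded on $[-z_0,z_0]\times[t_0,t_1]$. Also $R\to1$ boundedly in measure, so we may replace $R-1$ by $(R^\alpha-1)/\alpha$. This proves (B.2) with the integral restricted to $|z|\le z_0$.

**Step 2: large $z$.** On $\{t<T_j\}$, put
$$s=(t+h)\wedge T_j,\quad A=\{T_j<t+h\},\quad N=\frac{M_s^z}{M^z_t},\quad N'=\frac{L^z_s}{L^z_t},\quad \epsilon=e^{-D_{t,s}}-1 .$$
Then $\mathbf E_tN=\mathbf E_tN'=1$, the variable $\epsilon$ is bounded, and $|\mathbf E_t\epsilon|+\mathbf E_t\epsilon^2\le Ch$. Use $|N-1|\le(\sqrt N-1)^2+2|\sqrt N-1|$ and $N\le2+2(\sqrt N-1)^2$ to obtain
$$|R-1|\le|\mathbf E_t[N\epsilon]|+C\,\mathbf E_t[N;A]\le C\big(h+\mathbb Q(A\mid\mathcal F_t)+\mathbf E_t(\sqrt N-1)^2\big).$$
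We have $\mathbf E_t(\sqrt{N'}-1)^2\le z^2h/4$. Since $\alpha(\alpha-1)>0$,
$$(\sqrt m-\sqrt l)^2\le C\big(l^{1-\alpha}m^\alpha-(1-\alpha)l-\alpha m\big),\qquad l,m>0 .$$
Thus $H_t^z\,\mathbf E_t(\sqrt N-\sqrt{N'})^2\le C\,\mathbf E_t[H_s^z-H_t^z]$. Combining these bounds,
$$H^z_t|R-1|\le CH_t^z\big((1+z^2)h+\mathbb Q(A\mid\mathcal F_t)\big)+C\,\mathbf E_t[H^z_s-H^z_t].$$
Integrate over $\{t<T_j\}$. The last term telescopes in $t$, and $\int\mathbb Q(t<T_j<t+h)\,dt\le h$. Therefore
$$\mathbf E\int\mathbf 1_{\{t<T_j\}}H^z_t\,\frac{|R-1|}h\,dt\le C_j(1+z^2)e^{-\lambda z^2}.$$
Moreover $|R^\alpha-1|\le C|R-1|$, and $\int H^z|B^z|dz<\infty$ almost everywhere by Lemma B.1. So the part $|z|>z_0$ of (B.2) is small in measure, uniformly in $h$, when $z_0$ is large. ∎

## Appendix C. The A Priori Bound

For $t\in\mathbb T$, define $\theta^z_t=\log(M^z_t/\tilde M^z_t)$ and consider the property
$$(\mathrm P_t)\qquad X_T-\int_t^T\pi^*dY\ \text{ is }\mathcal F_t\text{-measurable}.$$
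It holds at $t=T$. If it holds at $t$, then $\theta^z_t=X_T^*-X_T$ for all $z$, and hence
$$M_t^z=M^0_t\exp\big(c(t)zY_t-q(t)z^2/2\big).\tag{C.1}$$

**Proposition C.1.** *Let $(\mathrm P_{t_1})$ hold for some $t_1\in\mathbb T$ with $t_1>0$. Assume that $\alpha<0$, or that $\alpha>1$ and $|\pi_t|\le K(1+|Y_t|)$. For every $\varepsilon>0$ there is $t_0<t_1$ such that, a.s.,*
$$|\theta^z_t-\theta^0_t|\le\varepsilon\varrho_t(z)\qquad\text{for all }z\in\mathbb R,\ t\in[t_0,t_1].\tag{C.2}$$

*Proof.* Write $\Delta=t_1-t$. By continuity, it suffices to prove the bound $C\sqrt\Delta\,\varrho$ for each fixed $t$ with $\Delta$ small.

**Case 1: $\alpha=-a<0$.**

**Step 1: log-concavity.** Let $\mathbb Q^z$ have density $M_T^z/M_0^z$, so that $Y$ has drift $v^z$ under $\mathbb Q^z$. Write $\mathbf E^z_t$ for its conditional expectation. Put $c_1=c(t_1)>0$ and $\Lambda_t(z)=\log M^z_t+q(t_1)z^2/2$. By (C.1) at $t_1$,
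$$\Lambda_t(z+u)-\Lambda_t(z)=\log\mathbf E^z_t[e^{c_1uY_{t_1}}].$$
So $Y_{t_1}$ has all exponential moments under $\mathbb Q^z$. Also, $\Lambda_t$ is convex, and $c_1m^z_t$ is a subgradient at $z$, where $m^z_t=\mathbf E^z_tY_{t_1}$. Now
$$\log H^z_t=(1+a)zY_t-a\Lambda_t(z)-p_tz^2/2,\qquad p_t=P(t_1)-(1+a)\Delta .$$
For small $\Delta$ we have $p_t\ge2\lambda$, where $\lambda=P(t_1)/4$. Then $\log H_t^z+\lambda z^2$ is concave in $z$, and
$$H^{z+u}_t\le H^z_t\,e^{A^z_tu-\lambda u^2},\qquad A^z_t=(1+a)Y_t-ac_1m_t^z-p_tz.\tag{C.3}$$
Taking $z=0$ shows that $(H^z)$ is dominated, so Lemmas B.1 and B.2 apply.

Let $w_t(z)=H^z_t/\int H^u_tdu$, let $\bar z_t$ be the mean of $w_t$, and put $V^z_t=-\log w_t(z)$. Integrating (C.3) gives $V^z\le C(1+(A^z)^2)$. Concavity gives $u\,\partial_u\log H^{z+u}\le A^zu-2\lambda u^2$ for almost all $u$. Integrate this against $w(z+u)\,du$. The left side integrates to $-1$, so
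$$\int u^2w(z+u)\,du\le C(1+(A^z)^2).$$
Altogether,
$$\max\{V^z_t,\ \bar z_t^2\}\le C\big(\varrho_t(z)+(m_t^z)^2\big).\tag{C.4}$$

**Step 2: an energy estimate.** By (B.1) and Lemma B.2, $\log\int H^udu$ has volatility $(1+a)\bar z$ and $\mathbb Q$-drift at least $-(1+a)^2\bar z^2/2$. Also
$$d\log H^z=\big((1+a)z-av^z\big)dY-\tfrac12\big((1+a)z^2-a(v^z)^2\big)dt .$$
Hence the $\mathbb Q^z$-drift of $V^z$ is at least
$$\tfrac a2(v^z)^2+(1+a)(\bar z-z)v^z-\tfrac12(1+a)^2\bar z^2\ \ge\ \tfrac a4(v^z)^2-C(z^2+\bar z^2).$$

Fix $t$ and $z$. Choose stopping times $s_j\uparrow t_1$, with $s_j\ge t$, that bound $\int_t^{s_j}(v^z)^2ds$ and the martingale part of $V^z$ after $t$. Put
$$e_j=\mathbf E^z_t\int_t^{s_j}(v^z)^2ds,\qquad \beta=\mathbf E^z_tY_{t_1}^2<\infty .$$
Doob's inequality gives
$$\mathbf E_t^z\sup_{[t,s_j]}Y^2\le3Y_t^2+12\Delta+3\Delta e_j,\qquad \mathbf E_t^z\sup_{[t,t_1]}(m^z)^2\le4\beta .$$
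Using (C.4) both at time $s_j$ and in the drift, we obtain
$$\tfrac a4e_j\le-V_t^z+C\big(\varrho_t(z)+\Delta e_j+\beta\big).$$
For small $\Delta$, absorb the term $C\Delta e_j$ and let $j\to\infty$. This shows that $e=\mathbf E^z_t\int_t^{t_1}(v^z)^2ds$ is finite. Next, $\beta\le3Y_t^2+3\Delta+3\Delta e$, so a second absorption gives
$$e\le C\big(\varrho_t(z)+\log^+w_t(z)\big).$$
The smallness required of $\Delta$ does not depend on $z$ or $\omega$.

**Step 3: integration in $z$.** By the Cauchy–Schwarz inequality,
$$|m^z_t-Y_t|\le\sqrt{\Delta e}\le C\sqrt\Delta\,\big(1+|z|+|Y_t|+w_t(z)\big).$$
By Fubini's theorem, a.s. this holds for almost all $z$. Integrating, and using $\int w_t=1$, gives
$$|\Lambda_t(z)-\Lambda_t(0)-c_1zY_t|\le C\sqrt\Delta\,\varrho .$$
Since $c$ and $q$ are Lipschitz near $t_1$, (C.2) follows.

**Case 2: $\alpha>1$.** The integral $\int_{t_1}^T(\pi-\pi^*)dY$ is $\mathcal F_{t_1}$-measurable and has conditional mean zero. So it vanishes, and
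$$e^{X_t}M^z_t=\mathbf E_t\exp\Big(-\int_t^{t_1}\pi\,dY+\psi(t_1,Y_{t_1},z)\Big).$$
Put $\xi=\psi(t_1,Y_{t_1},z)-\psi(t,Y_t,z)$ and $\Sigma=\sup_{s\in[t,t_1]}|Y_s-Y_t|$. For $\Delta\le1$,
$$|\xi|+\int_t^{t_1}\pi^2ds\le C\big(\sqrt\Delta\,\varrho+\Sigma^2/\sqrt\Delta\big).$$
By Brownian scaling, $\mathbf E_te^{C\Sigma^2/\sqrt\Delta}\le e^{C'\sqrt\Delta}$ for small $\Delta$. Jensen's inequality, and the Cauchy–Schwarz inequality with the supermartingale $\exp(-2\int\pi\,dY-2\int\pi^2ds)$, give
$$\mathbf E_t\xi\le\log(e^{X_t}M^z_t)-\psi(t,Y_t,z)\le\tfrac12\log\mathbf E_t\exp\Big(2\xi+2\int_t^{t_1}\pi^2ds\Big).$$
Both bounds are $O(\sqrt\Delta\,\varrho)$. Subtracting the case $z=0$ proves (C.2). ∎

## Appendix D. Local Uniqueness

**Proposition D.1.** *Under the assumptions of Proposition C.1, $(\mathrm P_t)$ holds for some $t<t_1$.*

*Proof.* Take $[t_0,t_1]$ inside a fixed compact subinterval of $\mathbb T$, so that (C.2) holds with a small $\varepsilon$ to be chosen. The constants $C$ below do not depend on $\varepsilon$ or $t_0$.

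**Step 1: a divergence.** Let $(p_+,p_-)=(2,\alpha)$ if $\alpha<0$, and $(p_+,p_-)=(\alpha,-1)$ if $\alpha>1$. Define
$$\Psi_\pm=\frac1{p_\pm}\log\int\tilde w\,e^{p_\pm\theta^z}dz,\qquad w_\pm=\tilde w\,e^{p_\pm(\theta^z-\Psi_\pm)},\qquad\Gamma=\Psi_+-\Psi_- .$$
Write $\langle\cdot\rangle_\pm$ for integration against the probability density $w_\pm$. Use the subscript $\alpha$ for the sign whose exponent is $\alpha$. Then $w_\alpha$ is proportional to $H^z$.

By Jensen's inequality $\Gamma\ge0$, with equality exactly when $\theta^z$ is constant in $z$. In particular, $\Gamma_{t_1}=0$.

The density $\tilde w$ is normal, with mean $O(|Y|)$ and variance bounded above and below. Hence $\int e^{s\varrho}\tilde w\,dz\le e^{Cs(1+Y^2)}$ for small $s\ge0$. For small $\varepsilon$, (C.2) therefore gives
$$\Gamma\le C\varepsilon(1+Y^2),\qquad w_\pm\le\tilde w\,e^{C\varepsilon\varrho}.\tag{D.1}$$
It also shows that the families $\tilde we^{p_\pm\theta^z}$ and $H^z$ are dominated.

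**Step 2: dynamics.** Put $\zeta=z-\tilde z$ and $\delta=v^z-c\zeta$. By (3.3),
$$d\theta^z=\delta\,dY-(c\zeta\delta+\delta^2/2)\,dt.\tag{D.2}$$
Also $d\tilde w=\tilde w(b\zeta\,dY+\ell\,dt)$, where $\ell$ is a quadratic polynomial in $(z,Y)$ with $|\ell|\le C\varrho$ and $\int\ell\tilde w\,dz=0$. For $p=p_\pm$, the process $G^z=\tilde we^{p\theta^z}$ thus satisfies
$$dG^z/G^z=(b\zeta+p\delta)\,dY+\big(\ell+p(b-c)\zeta\delta+\tfrac12p(p-1)\delta^2\big)dt .$$
Since $p(p-1)>0$, Lemma B.1 applies. With $s_\pm=\langle\delta+b\zeta/p_\pm\rangle_\pm$, it gives
$$d\Psi_\pm=s_\pm dY+\Big(\frac{\langle\ell\rangle_\pm}{p_\pm}+(b-c)\langle\zeta\delta\rangle_\pm+\frac{p_\pm-1}2\langle\delta^2\rangle_\pm-\frac{p_\pm}2s_\pm^2\Big)dt .$$
Lemma B.2 says that $\langle\delta\rangle_\alpha=-c\langle\zeta\rangle_\alpha$. Hence $|s_\alpha|\le C|\langle\zeta\rangle_\alpha|$.

Let $\gamma=2(p_+-p_-)$. The drift of $e^{\gamma\Gamma}$ equals $\gamma e^{\gamma\Gamma}(B_1+B_2+B_3)$, where
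$$\begin{aligned}
B_1&=\langle\ell\rangle_+/p_+-\langle\ell\rangle_-/p_-,\\
B_2&=(b-c)\int\zeta\delta\,(w_+-w_-)\,dz+\tfrac12(p_+-1)\langle\delta^2\rangle_++\tfrac12(1-p_-)\langle\delta^2\rangle_-,\\
B_3&=\tfrac12\gamma(s_+-s_-)^2-\tfrac12p_+s_+^2+\tfrac12p_-s_-^2 .
\end{aligned}$$

**Step 3: a lower bound for the drift.** Let $\vartheta=-p_-/(p_+-p_-)\in(0,1)$, so that $\vartheta p_++(1-\vartheta)p_-=0$. Then $w_+^\vartheta w_-^{1-\vartheta}=e^{-\vartheta p_+\Gamma}\tilde w$. By the inequality of arithmetic and geometric means,
$$\mu:=\vartheta w_++(1-\vartheta)w_--e^{-\vartheta p_+\Gamma}\tilde w\ge0,\qquad\int\mu\,dz=1-e^{-\vartheta p_+\Gamma}\le1-e^{-\gamma\Gamma}.\tag{D.3}$$
Moreover,
$$\frac{(w_+-w_-)^2}{w_++w_-}\le C\mu.\tag{D.4}$$
Indeed, the ratio of $(x-1)^2/(x+1)$ to $\vartheta x+1-\vartheta-x^\vartheta$ is continuous for $x\ne1$ and has finite limits at $0$, $1$ and $\infty$.

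We now bound the three terms.

- Since $\int\ell\tilde w\,dz=0$, we have $B_1=(\vartheta p_+)^{-1}\int\ell\mu\,dz$.
- Minimizing the integrand of $B_2$ over $\delta$ and using (D.4) gives $B_2\ge-C\int\zeta^2\mu\,dz$.
- Since $s_\pm^2\le2(s_+-s_-)^2+2s_\alpha^2$, we have $B_3\ge-Cs_\alpha^2\ge-C\langle\zeta\rangle_\alpha^2$.

To estimate $\langle\zeta\rangle_\alpha$, note that $\vartheta\langle\zeta\rangle_++(1-\vartheta)\langle\zeta\rangle_-=\int\zeta\mu\,dz$. The square of this quantity is at most $\int\zeta^2\mu\,dz$. By (D.4), also $(\langle\zeta\rangle_+-\langle\zeta\rangle_-)^2\le C\int\zeta^2\mu\,dz$. Hence $\langle\zeta\rangle_\alpha^2\le C\int\zeta^2\mu\,dz$, and
$$B_1+B_2+B_3\ge-C\int\varrho\,\mu\,dz.\tag{D.5}$$

**Step 4: the cut-off argument.** Under $\mathbb Q$, the variable $\sup_tY_t^2$ has a small exponential moment. Also $\mu\le w_++w_-$. By (D.1), we can therefore fix $\eta,\varepsilon>0$ so small that
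$$\mathbf E\sup_{[t_0,t_1]}e^{\gamma\Gamma}<\infty,\qquad K_1:=\sup_{t\in[t_0,t_1]}\mathbf E\Big[e^{\gamma\Gamma_t}\int e^{\eta\varrho}\mu\,dz\Big]<\infty .$$
Let $u(t)=\mathbf Ee^{\gamma\Gamma_t}-1\ge0$. Localization, (D.5) and $\Gamma_{t_1}=0$ give
$$u(t)\le C\int_t^{t_1}\mathbf E\Big[e^{\gamma\Gamma_s}\int\varrho\,\mu\,dz\Big]ds .$$
For $N\ge1/\eta$ we have $\varrho\le N+Ne^{\eta(\varrho-N)}$. By (D.3), $e^{\gamma\Gamma}\int\mu\,dz\le e^{\gamma\Gamma}-1$. Thus
$$u(t)\le CN\int_t^{t_1}\big(u(s)+K_1e^{-\eta N}\big)ds .$$
Gronwall's lemma yields $u(t)\le K_1e^{-N(\eta-C(t_1-t))}$. Letting $N\to\infty$, we find that $u=0$ on some interval $[t_2,t_1]$ with $t_2<t_1$.

On that interval $\theta^z$ does not depend on $z$, and so neither does $\delta$. Hence $w_\alpha=\tilde w$, and $\langle\delta\rangle_\alpha=-c\langle\zeta\rangle_\alpha$ becomes $\delta=0$. By (D.2),
$$\theta^0_{t_2}=\theta^0_{t_1}=X_T^*-X_T .$$
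This variable is $\mathcal F_{t_2}$-measurable, which proves $(\mathrm P_{t_2})$. ∎

## Appendix E. Proofs of Theorems 4.1 and 4.3

Let $\pi$ be an equilibrium, with $\alpha<0$, or with $\alpha>1$ and linear growth. The times $t\in\mathbb T$ at which $(\mathrm P_t)$ holds form an interval containing $T$. This interval is closed in $\mathbb T$, because the filtration is right-continuous. It is open in $\mathbb T$ by Proposition D.1. Hence $(\mathrm P_t)$ holds for all $t\in\mathbb T$.

**Proof of Theorem 4.3.** Here $0\in\mathbb T$, so $X_T-X_T^*$ is constant. If $X$ is a $\mathbb Q$-martingale, as it is under linear growth, then the constant is zero and $\pi=\pi^*$.

Conversely, adding a constant to terminal wealth shifts all certainty equivalents by that constant. So the equilibrium property of $\pi^*$ carries over to every strategy for which $X_T-X_T^*$ is constant. ∎

**Proof of Theorem 4.1.** For $\alpha>\alpha^*$, apply Theorem 4.2. Now let $\alpha\le\alpha^*$, so that $t^*\in[0,T)$, and suppose that $\pi$ is an equilibrium. By (C.1),
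$$H_t^z=H^0_t\exp\big(b(t)zY_t-P(t)z^2/2\big),\qquad t\in(t^*,T].$$
Let $t\downarrow t^*$. Continuity and (3.2) give
$$H^z_{t^*}=H^0_{t^*}\exp\big((1-\alpha)zY_{t^*}\big),\qquad H^0_{t^*}>0 .$$
The integral over $z$ diverges. So $J_{t^*}(\pi)=\infty$, contradicting admissibility. The horizon form of the theorem is a rearrangement of $\tau_TI_\alpha>T$. ∎

**Remark E.1.** For $\alpha<\alpha^*$, allowing infinite values of $J$ would not restore existence. The argument above uses (2.2) only on intervals where $(H^z)$ is dominated, and there $J$ is automatically finite. It gives $v^0=-(c'/c)Y$ on $(t^*,T]$. Since $c\to0$ and $Y_{t^*}\ne0$ a.s., this forces $\int_{t^*}^T(v^0)^2dt=\infty$. That is impossible for the positive continuous martingale $M^0$.
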